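# How many positive feedback variables are needed to track signals of unknown strength?

Claude

*Autonomous unpublished manuscript*

## Abstract

One variable with positive feedback can be tuned to follow the sign of a weak signal $h$ in unit Gaussian noise, with a delay of order $h^{-2}$. The tuning depends on $h$, and coupling several variables has been proposed as a way to remove this dependence. We quantify what coupling can achieve. Our lower bounds hold for every network of $d$ real variables whose updates and output are non-decreasing in the state and the input, whatever its precision or internal randomness. If such a network responds within $Kh^{-2}$ steps at all strengths $1/R\le |h|\le1$, with a fixed error probability below $1/2$, then $dK$ is at least of order $\log R$. If it must also tolerate transients smaller than the accumulated noise, then for fixed $d$ and a fixed error probability below $1/(2d+2)$ the best $K$ has order exactly $R^{1/d}$. In a two-armed bandit with known baseline reward, the best regret guarantee over all intervals $I$ of the first $T$ steps is $T^{1/(4d+2)}\sqrt{|I|}$, up to powers of $d$ and $\log T$. The lower bounds come from the order dimension of the state space. The upper bounds come from one explicit family of networks.

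## 1. Introduction

Ant colonies, neural populations and cells respond to evidence whose strength they do not know in advance. Strong evidence calls for a quick response, while weak evidence has to be collected over a long time. Models of these systems often store the evidence in a few variables which reinforce themselves and decay (Usher and McClelland, 2001; Brandman et al., 2005).

Johansson et al. (2012) showed that one such variable can be *Fisher efficient*. For a signal $h$ in noise of unit variance, it finds the sign of $h$ in a time of order $L(h)=h^{-2}$, which is the statistical limit. Their decay rate has to be proportional to $|h|^{4/3}$, so it suits only one signal strength. They suggested that a scale-free system might be built by coupling variables with different time scales. This leaves open how many variables are needed, and whether a well-chosen coupling could make a few of them enough.

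Several lines of work bear on this question. Multiple time scales appear in models of synapses and of perception (Benna and Fusi, 2016; Manneschi et al., 2021). Optimal observers of switching environments have been derived for known and unknown switching rates (Veliz-Cuba et al., 2016; Radillo et al., 2017). In machine learning, *strongly adaptive* algorithms perform well on every interval of the first $T$ steps by running about $\log T$ learners in parallel (Daniely et al., 2015; Jun et al., 2017). Lu and Hazan (2022) reduced this number to order $\log\log T$, at the price of a larger regret exponent, and proved limits for their look-back technique. These results do not bound what an arbitrary nonlinear coupling can do. Nor do bounds on the number of memory states (Hellman and Cover, 1970), since one real variable already has infinitely many states.

Here we obtain such bounds from the sign of the feedback alone. A positive feedback network preserves the order between its states (Angeli and Sontag, 2003). We show that tracking many signal strengths forces these states to contain the "standard example" of Dushnik and Miller (1941), a partial order which does not fit into few coordinates. That monotonicity can limit computation with exact real numbers is known from circuit complexity (Pudlák, 1997). We know of no earlier use of it to count the variables of a tracking system.

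We first treat the delay in detecting a signal, and then the reward earned when only the chosen option is sampled. All proofs are in the Appendix.

## 2. Tracking signals of unknown strength

A *signal* is any fixed sequence $h_1,h_2,\dots$ in $[-1,1]$. On step $t$ the agent observes

$$x_t=h_t+N_t, \tag{1}$$

where the $N_t$ are independent standard Gaussian variables (Table 1 lists the main symbols). The agent keeps a state $y_t=(y_t(1),\dots,y_t(d))\in\mathbb R^d$ and acts according to

$$y_t=F_t(y_{t-1},x_t,\omega),\qquad A_{t+1}=G_t(y_t,\omega)\in\{-1,1\}. \tag{2}$$

Here $\omega$ contains all internal randomness. It is independent of the noise and may also determine $y_0$.

We call (2) a **positive feedback network with $d$ variables** if, for every $t$ and $\omega$, the map $F_t$ is non-decreasing in $(y,x)$ and $G_t$ is non-decreasing in $y$. Vectors are compared coordinate by coordinate. The maps need only be measurable, and the state may be confined to any subset of $\mathbb R^d$. Clocks and random processes that do not depend on the input are not counted as variables.

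**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $h_t,\ x_t,\ A_t$ | Signal, observation and action |
| $d$ | Number of tracking variables |
| $R$ | Ratio of the strongest to the weakest signal to be tracked |
| $K$ | Delay in units of $L(h)=h^{-2}$ |
| $\epsilon$ | Allowed error probability |
| $\theta_j,\ B_j$ | Decay rate and response level of variable $j$ |
| $T,\ Q$ | Time horizon and regret factor |

The tracking variable of Johansson et al.,

$$y_t=(1-\lambda)y_{t-1}+\lambda\big(\tanh(\beta y_{t-1})+x_t\big),\qquad A_{t+1}=\operatorname{sign}(y_t),$$

is an example with $d=1$ whenever $0<\lambda\le1$ and $\beta\ge0$. The class also contains every cooperative system of differential equations that is activated by $x_t$, held constant over each step, and read out monotonically (Angeli and Sontag, 2003). Mutual inhibition between two opposing populations fits after the sign of one population is reversed.

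Fix $0<\epsilon<1/2$, $R\ge1$ and $K\ge1$, and write $\ell(h)=\lceil KL(h)\rceil$. A network has **delay factor $K$ on the range $R$** if

$$\Pr[A_{t+1}=\operatorname{sign}(h)]\ge1-\epsilon \tag{3}$$

whenever $1/R\le|h|\le1$ and the signal has equalled $h$ on the last $\ell(h)$ steps up to $t$. The earlier signal is arbitrary. Fisher efficiency at all scales would mean that $K$ stays bounded as $R$ grows.

Real signals are not exactly constant. We say that the delay factor is **robust** if (3) holds whenever $1/R\le |h|\le1$, $t\ge\ell(h)$ and

$$\Big|\sum_{r=t-s+1}^{t}(h_r-h)\Big|\le\sqrt s\qquad\text{for }1\le s\le\ell(h). \tag{4}$$

Thus, over each look-back window, the summed signal may depart from its trend by one standard deviation of the summed noise.

Our upper bounds use the following **layered network**. Choose positive decay rates with $\theta_1\le1$ and $\theta_{j+1}\le\theta_j/2$, and a number $0<\delta\le1$. Put $\Lambda=\log(1+1/\delta)$ and $B_j=5\Lambda/\theta_j$. Starting from any state with $|y_0(j)|\le2B_j$, let

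$$y_t(j)=\Pi_j\big(y_{t-1}(j)+x_t\big),\qquad \Pi_j(z)=\operatorname{sign}(z)\min\{(|z|-\theta_j)_+,\,2B_j\}. \tag{5}$$

Each variable is a capped version of the two-sided cumulative sum of Crosier (1986). Its response function is

$$g_j(z)=\min\{1,\ \delta(e^{\theta_jz_+/5}-1)\}, \tag{6}$$

which rises from $0$ at $z=0$ to $1$ at $z=B_j$.

To act, the agent consults the variables in the order $j=1,\dots,d$. Variable $j$ answers $+1$ with probability $g_j(y(j))$, answers $-1$ with probability $g_j(-y(j))$, and is otherwise silent. The first answer is the action, and a fair coin is used if there is none. We implement each consultation by comparison with a fresh uniform random number. Raising $y(j)$ can then only move its answer from $-1$ towards silence and then $+1$, so this is a positive feedback network.

The idea of a response so small near zero that a fast learner hardly disturbs a slow one is due to Kapralov and Panigrahy (2011), and was developed by Daniely and Mansour (2019). Their combining rules are driven by differences between the losses of learners. Eq. (5) is driven by the input alone, which keeps the network order-preserving.

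All our bounds on $d$ follow from one inequality. For a signal $u$, let

$$\operatorname{err}_t(u)=\Pr{}_{u}[A_{t+1}=-1]+\Pr{}_{-u}[A_{t+1}=1].$$

This is small when the network responds positively to $u$ and negatively to $-u$.

**Lemma 1.** *Let $u^1,\dots,u^m$ be signals that vanish after time $n$ and satisfy $u^i_t+u^j_t\le0$ for all $i\ne j$ and $t\le n$. For every positive feedback network with $d$ variables and all times $t_1,\dots,t_m\ge n$,*

$$\sum_{i=1}^m\operatorname{err}_{t_i}(u^i)\ge m-d .$$

A typical $u^i$ is positive on the $i$th of $m$ disjoint windows and negative on the others. The lemma says that the network can recall at most $d$ of these windows against the opposition of the rest. A scale-free tracker has to recall many of them. If the windows become shorter and stronger as time $n$ approaches, then its action shortly after $n$ must reflect the last window, its later actions the window before that, and so on.

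**Theorem 1.** *For each $\epsilon<1/2$ there are constants $c,C,R_0>0$ such that the following hold for $R\ge R_0$.*

*(a) Every decision rule with delay factor $K$ on the range $R$ has $K\ge\frac12\log\log R$.*

*(b) Every positive feedback network with $d$ variables and delay factor $K$ on the range $R$ has*
$$dK\ge c\log R .$$

*(c) A layered network with $\lceil\log_2R\rceil$ variables has robust delay factor $C\log\log R$ on the range $R$.*

Part (a) is the familiar iterated-logarithm price of not knowing the signal strength (compare Farrell, 1964). We include its standard proof because part (b) uses it. Together, the three parts show that the optimal delay factor has order $\log\log R$. The number of positive feedback variables needed to attain it lies between a constant times $\log R/\log\log R$ and $\lceil\log_2R\rceil$.

Under the robust criterion we can find the trade-off for each fixed $d$. A signal of strength $h$ delivers a total input $K/h$ during its own delay. For a signal weaker by a factor much larger than $K$, this input is only a transient. The network must therefore keep separate records of the two, and each variable should cover a factor of about $K$ in strength.

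**Theorem 2.** *Let $d_*=\lfloor d/(1-2\epsilon)\rfloor$. Every positive feedback network with $d$ variables and robust delay factor $K$ on the range $R$ has*

$$K\ge\tfrac1{32}R^{1/d_*}.$$

*Conversely, a layered network with $d$ variables has robust delay factor*

$$K=480\,R^{1/d}\log(1+2d/\epsilon)$$

*on the range $R$. If $\epsilon<1/(2d+2)$ then $d_*=d$, and the two bounds agree up to a factor independent of $R$.*

In this last case, no choice of nonlinearity or coupling improves on the exponent achieved by $d$ accumulators running side by side.

## 3. Short-term vs long-term reward

We now turn to the sampling scenario of Johansson et al., where the agent sees only the reward of the action it takes,

$$r_t(A_t)=V+\tfrac12A_th_t+\tfrac1{\sqrt2}N_{t,A_t}.$$

We scale the independent Gaussian variables $N_{t,\pm1}$ to have variance $1/2$. Then $x_t=2A_t(r_t(A_t)-V)$ satisfies (1). Indeed, given $\omega$ and the past, $x_t-h_t$ is standard Gaussian whichever action is taken. If $V$ is known, the agent can compute $x_t$ and run any network of Section 2.

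The pheromone model is itself such a network. Suppose both pheromones decay at rate $\lambda$ and the chosen one gains $\lambda(1+r_t(A_t))$. Their difference then obeys

$$y_t=(1-\lambda)y_{t-1}+\lambda\big((1+V)A_t+\tfrac12x_t\big).$$

Since $A_t$ is obtained by comparing $y_{t-1}$ with a random threshold, this is a positive feedback network with $d=1$ for every $V\ge-1$.

We make no assumption here about how the signal changes. On an interval $I$ of time steps, define

$$\operatorname{Reg}(I)=\Big|\sum_{t\in I}h_t\Big|-\mathbb E\sum_{t\in I}h_tA_t .$$

This is twice the expected reward lost against the better fixed action on $I$. The **regret factor** $Q$ of a network is the supremum of $\operatorname{Reg}(I)/\sqrt{|I|}$ over all signals and all intervals $I\subseteq[1,T]$. This is the strongly adaptive criterion of Daniely et al. (2015).

The quantity $Q^2$ plays the part of $K$, since a constant signal $h$ must be followed on most of any stretch much longer than $Q^2L(h)$. Theorem 2 suggests that $d$ variables reach down to $h\approx Q^{-2d}$, and hence up to times of about $Q^{4d+2}$.

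**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $d\ge1$ and $T\ge3$, every positive feedback network with $d$ variables has*

$$Q\ge c\,d^{-5/2}\,T^{1/(4d+2)} .$$

*A layered network with $d$ variables has*

$$Q\le120\,T^{1/(4d+2)}\sqrt{\log T}.$$

For each fixed $\gamma>1/2$, it follows that the least number of variables allowing $Q\le(\log T)^\gamma$ has order $\log T/\log\log T$. To see this, take logarithms in the two bounds, noting that the factor $d^{-5/2}$ costs only a power of $\log T$ when $d\le\log T$.

With $d$ of order $\log T$, the layered network has regret $O(\sqrt{|I|\log T})$. This is the rate of Jun et al. (2017) and Daniely and Mansour (2019), obtained here by an order-preserving rule.

## 4. Discussion

Using several time scales, as Johansson et al. proposed, does give scale-free tracking up to the unavoidable factor $\log\log R$. However, if all feedback is positive, the number of variables must grow almost in proportion to the number of decades of signal strength. Under the robust criterion, Theorem 2 gives the explicit requirement

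$$d\ge(1-2\epsilon)\frac{\log R}{\log(32K)} .$$

Tuning to a critical point does not avoid this requirement, and neither do extra precision, internal noise or clocks.

Lemma 1 involves only stimuli and choice frequencies, and its proof works for any additive noise. It can therefore be applied to experiments. If a system gives $\sum_i(1-\operatorname{err}_{t_i}(u^i))>d$, then no positive feedback model with $d$ variables describes it. Either it has further variables, or some interaction breaks the order, as a negative feedback loop or an incoherent feedforward loop can.

Some structural assumption is needed for any result of this kind. With arbitrary maps, one real number could hold the interleaved digits of all $d$ variables in (5). We have not determined what smooth networks with negative feedback can do. For exactly constant signals and fixed $d$, we have also not found the best delay factor, which our results place between orders $\log R$ and $R^{1/d}$. Finally, our construction for the sampling scenario assumes two alternatives and a known $V$.

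## Appendix

We use three standard Gaussian facts. Let $P_u$ be the law of the observations under a signal $u$ on a finite set of steps, and let TV denote total variation distance. First,

$$\mathrm{TV}(P_u,P_v)\le\tfrac12\|u-v\|_2. \tag{7}$$

Second, the $\chi^2$ bound for mixtures (see Ingster and Suslina, 2003) gives

$$\mathrm{TV}\Big(\frac1J\sum_{k=1}^JP_{u^k},\,P_0\Big)\le\frac12\Big(\frac1{J^2}\sum_{k,l}e^{\langle u^k,u^l\rangle}-1\Big)^{1/2}. \tag{8}$$

Third, a standard Gaussian random walk $\xi_s$ satisfies

$$\Pr\Big[\sup_{s\ge0}(-\xi_s-bs)>v\Big]\le e^{-2bv}\qquad(b>0,\ v\ge0). \tag{9}$$

Since $\omega$ is independent of the observations, a bound on TV also bounds the change in the probability of any action. A delay factor remains valid when it is increased. In the lower bounds we may therefore round $K$ up to an integer, which at most doubles it.

### Proof of Lemma 1

Run the network on the $2m$ signals $\pm u^i$, with the same noise and the same $\omega$. Let $Y^i$ and $\bar Y^i$ be the states at time $n$ under $u^i$ and $-u^i$. For $i\ne j$ we have $u^i\le-u^j$, and hence $Y^i\le\bar Y^j$.

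Say that coordinate $k$ *separates* $i$ if $Y^i(k)>\bar Y^i(k)$. One coordinate cannot separate two indices $i\ne j$, because that would give

$$Y^i(k)>\bar Y^i(k)\ge Y^j(k)>\bar Y^j(k)\ge Y^i(k).$$

So at least $m-d$ indices satisfy $Y^i\le\bar Y^i$. For such an index the two runs receive identical inputs after time $n$, and they stay ordered. At time $t_i+1$, either the run under $u^i$ takes action $-1$ or the run under $-u^i$ takes action $+1$. There are thus at least $m-d$ errors in every realisation, and we take expectations. ∎

### Proof of Theorem 1

**(a)** Suppose that $K$ is an integer with $K\le\frac12\log\log R+1$. Let $q=\lceil\log R\rceil$ and $m=\lfloor(\log R)^{3/4}\rfloor$, so that $q^m\le R$ for large $R$. For $1\le i\le m$, let $u^i$ equal $q^{-i}$ on the last $Kq^{2i}$ steps up to $t=Kq^{2m}$, and zero earlier. Then $\langle u^i,u^j\rangle=Kq^{-|i-j|}$.

By (8), the uniform mixture of the $P_{u^i}$ is within $\frac12(e^K/m+e^{K/q}-1)^{1/2}$ of $P_0$, and so is the mixture of the $P_{-u^i}$. This distance tends to zero as $R\to\infty$. But (3) gives $A_{t+1}=1$ probability at least $1-\epsilon$ under the first mixture and at most $\epsilon$ under the second, a contradiction.

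**(b)** We hide each strong window at a random position inside a much longer stretch of noise. Let $K$ be an integer, and choose $\alpha\le(1-2\epsilon)/4$ with $1/\alpha$ an integer. For an integer $m$ to be fixed later, and $1\le i\le m$, put

$$J=\lceil m^2e^K/\alpha^2\rceil,\qquad w=J(1+K/\alpha^2),\qquad S_i=w^{i-1},\qquad \mu_i=\alpha/\sqrt{S_i}.$$

Assume for now that $\mu_m\ge1/R$.

A *block of type $i$* consists of a window of $\ell(\mu_i)=KS_i/\alpha^2$ steps followed by a tail of $S_i$ steps. Its length is $S_{i+1}/J$. The tail of a block of type $i+1$ therefore divides into $J$ slots, each of which fits a block of type $i$.

Start a block of type $m$ at time 1. Place a block of type $m-1$ in a uniformly random slot of its tail, and continue independently down to type 1. Let $W_i$ be the window of block $i$, let $t_i$ be the last step of that block, and let $n$ be the last step of $W_1$. Define

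$$u^i=\mu_i\ \text{ on }W_i,\qquad u^i=-\mu_k\ \text{ on }W_k\ \ (k\ne i),\qquad u^i=0\ \text{ elsewhere}. \tag{10}$$

Lemma 1 applies to every placement of the blocks.

Condition on the positions of blocks $m,\dots,i$. Average the law of the observations in the tail of block $i$, under $u^i$, over the remaining placements. Let $\Delta_i$ be the TV distance of this law from pure noise. Clearly $\Delta_1=0$.

Within the tail of block $i+1$, replacing the tail of block $i$ by pure noise changes the law by at most $\Delta_i$. What remains is a uniform mixture of $J$ shifts with disjoint supports, each of squared norm $K$. By (8),

$$\Delta_{i+1}\le\Delta_i+\tfrac12\sqrt{e^K/J}\le\Delta_i+\frac{\alpha}{2m}.$$

Hence $\Delta_i\le\alpha/2$ for all $i\le m$. By (7), pure noise on the tail is in turn within $\alpha/2$ of the law under the constant signal $\mu_i$.

The averaged law of $x_1,\dots,x_{t_i}$ under $u^i$ is thus within $\alpha$ of the law under a signal that equals $\mu_i$ throughout block $i$. The same holds with all signs reversed. Now (3) gives $\mathbb E\operatorname{err}_{t_i}(u^i)\le2\epsilon+2\alpha$, and Lemma 1 gives

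$$d\ge m(1-2\epsilon-2\alpha)\ge m(1-2\epsilon)/2 .$$

It remains to choose $m$. By (a), $\log\log R\le2K$. So there is $C_1\ge1$, depending only on $\epsilon$, such that $\log w\le C_1K$ for all $m\le2\log R$. Take $m=\lceil\log R/(C_1K)\rceil$. Then $\mu_m\ge\alpha R^{-1/2}\ge1/R$ for large $R$, and (b) follows.

**(c)** Take $d=\lceil\log_2R\rceil$ in the upper bound of Theorem 2. ∎

### Proof of Theorem 2

**Lower bound.** Let $K$ be an integer, put $w=16K$, and suppose that $w^{d_*}\le R$. For $0\le i\le d_*$, let $\mu_i=w^{-i}$. Lay out consecutive windows $W_{d_*},\dots,W_0$, in this order, with $|W_i|=\ell(\mu_i)=Kw^{2i}$ and with $W_0$ ending at time $n$. Define $u^i$ by (10). Put $t_0=n$, and for $i\ge1$ put $t_i=n+S_i$ with $S_i=w^{2i}/4$.

We check that $u^i$ satisfies (4) at time $t_i$ with $h=\mu_i$. This is clear for $i=0$, so let $i\ge1$. For $s\le S_i$ the deviation is $\mu_is\le\sqrt s$. For $S_i<s\le\ell(\mu_i)$, the look-back window does not reach beyond $W_i$. The deviation is then at most

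$$\mu_iS_i+\sum_{k<i}(\mu_i+\mu_k)|W_k|\le\frac{w^i}4+4Kw^{i-1}=\sqrt{S_i}\le\sqrt s .$$

The same holds for $-u^i$ with $h=-\mu_i$. Hence $\operatorname{err}_{t_i}(u^i)\le2\epsilon$ for every $i$, and Lemma 1 gives $(d_*+1)(1-2\epsilon)\le d$. This contradicts the definition of $d_*$. Therefore $R<(16K)^{d_*}$, and allowing for the rounding of $K$ gives the bound.

**Upper bound.** Take

$$r=\max\{2,R^{1/d}\},\qquad \theta_j=r^{-j}/4,\qquad \delta=\epsilon/(2d),\qquad K=240\,r\Lambda .$$

This $K$ is at most the value in the theorem. By symmetry we may assume that $h>0$. Let $j$ be the first index with $\theta_j\le h/4$. It exists, and it satisfies $\theta_j\ge h/(4r)$. Thus $20\Lambda\le hB_j\le20r\Lambda$.

Write $\ell=\ell(h)$. Let $Z_s$ and $\xi_s$ be the sums of the last $s$ observations and the last $s$ noise terms up to time $t$. By (4), $Z_s\ge\xi_s+hs-\sqrt s$ for $s\le\ell$. For each $i$ we have $\Pi_i(z)\ge\min\{z-\theta_i,2B_i\}$ and $\Pi_i(z)\ge\min\{z+\theta_i,0\}$. Iterating these inequalities over $\ell$ steps gives

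$$y_t(j)\ge\min\Big\{\min_{0\le s<\ell}(2B_j+Z_s-\theta_js),\ -2B_j+Z_\ell-\theta_j\ell\Big\}, \tag{11}$$

$$-y_t(i)\le\max\Big\{\max_{0\le s<\ell}(-Z_s-\theta_is),\ 2B_i-Z_\ell\Big\}. \tag{12}$$

The event $E=\{\xi_\ell\ge-h\ell/4\}$ fails with probability at most $e^{-K/32}\le\delta$. Since $\sqrt\ell\le h\ell/4$, on $E$ we have $Z_\ell-\theta_j\ell\ge h\ell/4\ge3B_j$. So on $E$ the last term of (11) is at least $B_j$, and the last term of (12) is negative for $i<j$.

Using $\sqrt s\le hs/4+1/h$, we get $Z_s-\theta_js\ge\xi_s+hs/2-1/h$. By (9) and (11),

$$\Pr[E\text{ and }y_t(j)<B_j]\le e^{1-hB_j}\le e^{1-20\Lambda}\le\delta .$$

For $i<j$, use instead $\sqrt s\le\theta_is/2+1/(2\theta_i)$. By (12), on $E$ we have $-y_t(i)\le M_i+1/(2\theta_i)$, where $M_i=\max_{0\le s<\ell}(-\xi_s-\theta_is/2)$. By (9), $\mathbb Ee^{\theta_iM_i/5}\le5/4$. Therefore

$$\mathbb E\big[\mathbf 1_E\,g_i(-y_t(i))\big]\le\delta\big(\tfrac54e^{1/10}-1\big)\le\delta .$$

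The action can be $-1$ only if $y_t(j)<B_j$ or some variable $i<j$ answers $-1$. The total error probability is thus at most $(d+1)\delta\le\epsilon$. ∎

### Proof of Theorem 3

**Lower bound.** We have $Q\ge1$, because $A_1$ does not depend on $h_1$. Put

$$\alpha=\frac1{8(d+1)},\qquad \nu=\lceil2Q^2/\alpha^4\rceil,\qquad w=4\nu/\alpha .$$

For $0\le i\le d$, put

$$S_i=w^{2i},\qquad \mu_i=\alpha w^{-i},\qquad \ell_i=2\nu S_i .$$

Write $\ell=\ell_d$ and suppose, for a contradiction, that $T\ge4\ell$.

The *$i$th pulse* consists of $\ell_{i-1}$ steps of value $-\mu_{i-1}$, then $\ell_{i-2}$ steps of value $-\mu_{i-2}$, and so on down to index 0. It is empty for $i=0$. Its length $D_i$ and its total absolute value $H_i$ satisfy

$$D_i\le4\nu w^{2i-2}\le S_i,\qquad H_i\le4\nu\alpha w^{i-1}=\alpha\mu_iS_i .$$

The *$i$th cycle* is this pulse followed by a plateau of $S_i$ steps of value $\mu_i$. Its length is $C_i=D_i+S_i\le2S_i$. Let $v^{i,b}$ be the signal that equals $-1$ up to time $b$ and then repeats the $i$th cycle.

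*Step 1: the network is right on most plateau steps.* Let $b\le3\ell$ and $v=v^{i,b}$. The first $\nu$ cycles form an interval $I\subseteq[1,T]$. Apply the regret bound on $I$ to $v$ against action $+1$, and to $-v$ against action $-1$. Adding the two gives

$$\sum_{t\in I}v_t\operatorname{err}_{t-1}(v)\le Q\sqrt{2\nu S_i}.$$

The pulses contribute at least $-2\nu H_i$ to the left side. Dividing by $\nu S_i\mu_i$, we obtain

$$\frac1{\nu S_i}\sum_{k=0}^{\nu-1}\sum_{s=0}^{S_i-1}\operatorname{err}_{b+kC_i+D_i+s}(v^{i,b})\le\frac{\sqrt2\,Q}{\alpha\sqrt\nu}+2\alpha\le3\alpha . \tag{13}$$

*Step 2: aligning the scales.* Choose $n$ uniformly among the integers in $(2\ell,3\ell]$. Independently, choose each $k_i$ uniformly in $\{0,\dots,\nu-1\}$ and each $s_i$ uniformly in $\{0,\dots,S_i-1\}$. Set

$$b_i=n-k_iC_i-D_i,\qquad t_i=n+s_i .$$

Then a pulse of $v^{i,b_i}$ ends at time $n$. Given $(k_i,s_i)$, the variable $b_i$ lies in $(\ell,3\ell]$ and takes each value with probability at most $1/\ell$. Summing (13) over these $2\ell$ values gives $\mathbb E\operatorname{err}_{t_i}(v^{i,b_i})\le6\alpha$.

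Let $u^i$ equal $v^{i,b_i}$ up to time $n$ and zero afterwards. On $[1,t_i]$ these two signals differ by $\mu_i\sqrt{s_i}\le\alpha$ in Euclidean norm. By (7),

$$\mathbb E\operatorname{err}_{t_i}(u^i)\le7\alpha . \tag{14}$$

*Step 3: applying Lemma 1.* Lay out consecutive windows $W_d,\dots,W_0$ of lengths $\ell_d,\dots,\ell_0$, ending at $n$. They fit, since their total length is at most $2\ell$. Let $f$ equal $\mu_k$ on $W_k$, and zero before $W_d$.

Between the end of $W_i$ and time $n$, the signal $u^i$ is its pulse, so $u^i=-f$ there. On $W_i$ we have $u^i\le f$. Before $W_i$ we have $u^i=-1\le-f$, because $k_iC_i\le\ell_i$. The windows are disjoint, so $u^i+u^j\le0$ for $i\ne j$.

Lemma 1 with $m=d+1$, together with (14), now gives $1\le7\alpha(d+1)=7/8$, which is false. Therefore

$$T<8\nu w^{2d}\le w^{2d+1}\le(12Q^2/\alpha^5)^{2d+1},$$

and the lower bound follows.

**Upper bound.** We show that every layered network satisfies

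$$\operatorname{Reg}(I)\le70\Lambda/\theta_j+6\theta_j|I|+8\delta|I|\qquad(1\le j\le d). \tag{15}$$

Let $a_j(y)$ be the mean action when consultation starts at variable $j$, defined for all $y\in\mathbb R^d$. Thus $a_{d+1}=0$, $\ \mathbb EA_t=\mathbb Ea_1(y_{t-1})$, and

$$a_j(y)-a_{j+1}(y)=g_j(y(j))\big(1-a_{j+1}(y)\big)-g_j(-y(j))\big(1+a_{j+1}(y)\big). \tag{16}$$

The function $a_j$ is odd and non-decreasing, and it depends only on coordinates $k\ge j$. It is unchanged when $y(k)$ is replaced by $\min\{y(k),B_k\}$. It is $(4\theta_k/5)$-Lipschitz in $y(k)$. So with $\mathbf 1=(1,\dots,1)$, the map $s\mapsto a_j(y+s\mathbf 1)$ is $(8\theta_j/5)$-Lipschitz.

Fix $j$ and $t$. Write $y=y_{t-1}$, $y'=y_t$ and $z=x_t-\theta_j$. Given $y$, the variable $z$ is Gaussian with variance 1 and mean $h_t-\theta_j\in[-2,2]$. By (5),

$$y'(k)\ge\min\{y(k)+z,\,2B_k\}\qquad(k\ge j). \tag{17}$$

*Step 1: layer $j$ has small regret.* Define

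$$\Psi(y)=\int_0^\infty\big(1-a_j(y+s\mathbf 1)\big)\,ds .$$

On reachable states, $0\le\Psi\le6B_j$. By (17) and the properties of $a_j$, we have $\Psi(y')\le\Psi(y+z\mathbf 1)$. Hence

$$\Psi(y)-\Psi(y')\ge\int_0^z\big(1-a_j(y+s\mathbf 1)\big)\,ds\ge z\big(1-a_j(y)\big)-\tfrac45\theta_jz^2 .$$

Take expectations, using $\mathbb Ez^2\le5$, and sum over $I$. This gives

$$\sum_{t\in I}h_t\,\mathbb E\big(1-a_j(y_{t-1})\big)\le6B_j+6\theta_j|I| . \tag{18}$$

*Step 2: layer $j$ loses little against the slower layers.* Define

$$\Phi(y)=\int_0^\infty g_j(y(j)-s)\big(1-a_{j+1}(y-s\mathbf 1)\big)\,ds .$$

On reachable states, $0\le\Phi\le4B_j$. We claim that $\Phi(y')\le\Phi(y+z\mathbf 1)$.

This is clear if $y'(j)\le0$. Otherwise $y'(j)\le y(j)+z$, and only values $s\le2B_j$ contribute to $\Phi(y')$. For these $s$ and for $k>j$, (17) and $B_k\ge2B_j$ give

$$y'(k)-s\ge\min\{y(k)+z-s,\ B_k\}.$$

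So each factor in the integrand for $y'$ is at most the corresponding factor for $y+z\mathbf 1$. This proves the claim.

Since $a_{j+1}$ is non-decreasing, it follows for either sign of $z$ that

$$\Phi(y')-\Phi(y)\le\int_0^zg_j(y(j)+s)\big(1-a_{j+1}(y+s\mathbf 1)\big)\,ds\le\big(1-a_{j+1}(y)\big)\int_0^zg_j(y(j)+s)\,ds .$$

Write $\eta=\theta_j/5$ and $g=g_j(y(j))$. The function $\log(g_j+\delta)$ is $\eta$-Lipschitz, so

$$\int_0^zg_j(y(j)+s)\,ds\le zg+(g+\delta)\,\frac{e^{\eta z}-1-\eta z}{\eta}.$$

Put $\zeta=\eta(h_t-\theta_j)+\eta^2/2$, so that $|\zeta|\le2.1\eta<1$. Then

$$\mathbb E(e^{\eta z}-1-\eta z)=e^\zeta-1-\zeta+\eta^2/2\le\zeta^2+\eta^2/2\le5\eta^2 .$$

Given $y$, the last integral therefore has mean at most $(h_t-\theta_j)g+(g+\delta)\theta_j=h_tg+\delta\theta_j$. Summing over $I$,

$$\sum_{t\in I}h_t\,\mathbb E\Big[g_j(y_{t-1}(j))\big(1-a_{j+1}(y_{t-1})\big)\Big]\ge-4B_j-2\delta\theta_j|I| .$$

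Add the same inequality with the signs of the signal and the state reversed. By (16),

$$\sum_{t\in I}h_t\,\mathbb E\big(a_j(y_{t-1})-a_{j+1}(y_{t-1})\big)\ge-8B_j-4\delta\theta_j|I| . \tag{19}$$

*Step 3: combining the layers.* Write $1-a_1=(1-a_j)-\sum_{i<j}(a_i-a_{i+1})$. Apply (18) to layer $j$ and (19) to each layer $i<j$. Since $\sum_{i<j}B_i\le B_j$ and $\sum_i\theta_i\le2$, the regret against action $+1$ is at most $14B_j+6\theta_j|I|+8\delta|I|$. Action $-1$ is symmetric, so (15) holds.

Finally, take $\delta=T^{-1/2}$ and $\theta_j=r^{-j}$, with $r=\max\{2,T^{1/(2d+1)}\}$. Then $1\le\Lambda\le\log T$. Let $\tau=|I|\le T$.

If $\tau\le r\Lambda$, then $\operatorname{Reg}(I)\le2\tau\le2\sqrt{r\Lambda\tau}$. Otherwise some $j\in\{1,\dots,d\}$ satisfies $r^{2j-1}\le\tau/\Lambda\le r^{2j+1}$. For this $j$, each of $\Lambda/\theta_j$, $\theta_j\tau$ and $\delta\tau$ is at most $\sqrt{r\Lambda\tau}$. By (15),

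$$Q\le84\sqrt{r\Lambda}\le120\,T^{1/(4d+2)}\sqrt{\log T}. \qquad ∎$$
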